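\documentclass[a4paper, reqno]{amsart}

\usepackage{amsmath,amsthm,amssymb,hyperref}
\usepackage{geometry}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem*{theorem*}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb R}
\newcommand{\C}{\mathbb C}
\newcommand{\Z}{\mathbb Z}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\HH}{\mathcal H}
\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm d}
\DeclareMathOperator{\cost}{cost}
\DeclareMathOperator{\bit}{bit}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\rank}{rank}

\begin{document}

\title[Harmonic neural networks and the curse of dimensionality]{Harmonic neural networks and the curse of dimensionality:\\
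{\small The cost of satisfying a differential equation exactly}}
\author{Claude}
\date{Autonomous unpublished manuscript}


\subjclass[2020]{68T07, 41A30, 41A63, 31B05, 68Q17}
\keywords{Harmonic neural network, hard constraint, physics-informed neural network, curse of dimensionality, Dirichlet problem, one-way function}

\begin{abstract}
Unconstrained neural networks can approximate solutions of the Dirichlet problem without the curse of dimensionality. We show that this ability is lost when the Laplace equation is built into the architecture. If one-way functions exist, then there are boundary data on the unit sphere, given by small networks, which no efficiently computable harmonic function approximates to inverse polynomial accuracy. If injective one-way functions exist, no such function does asymptotically better than zero. This holds at any depth and for residuals as large as $2^{-d^\alpha}$, whereas every inverse polynomial residual is attained at polynomial size. The proof is an unconditional reduction: a harmonic approximation can be evaluated at imaginary points, where it computes a high-dimensional Fourier transform. The lower bound also applies to exact solutions of the heat equation.

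For shallow harmonic networks with $N$ neurons of $k$ variables each, we prove sharp bounds with no complexity assumption and no restriction on the weights. If the boundary data are a single ReLU neuron, the best error in high dimension is of order $(\log N\,(k+\log N))^{-3/8}$.
\end{abstract}

\maketitle

\section{Introduction}

A neural network can be made to respect a differential equation in two ways. One may penalize the residual during training \cite{RPK}, or one may choose an architecture which solves the equation for all values of its parameters, so that only the boundary data remain to be fitted. Park and Wojtowytsch \cite{PW} follow the second route for the Laplace equation. Given a harmonic function $\sigma:\R^k\to\R$, they introduce the classes
\[
\M_{\sigma,N}=\Big\{\sum_{j=1}^N a_j\,\sigma(\rho_jP_jx+b_j) : a_j,\rho_j\in\R,\ b_j\in\R^k,\ P_j\in\R^{k\times d},\ P_jP_j^T=I\Big\}
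\]
of harmonic functions on $\R^d$. They prove that these networks approximate every harmonic polynomial unless $\sigma$ is itself a polynomial. On a ball, the constraint therefore costs nothing in a qualitative sense.

Their work leaves open what it costs quantitatively, in particular for the high-dimensional problems which motivate it. Unconstrained networks approximate solutions of the Dirichlet problem with size polynomial in the dimension and the inverse accuracy, provided that the data are themselves given by small networks \cite{GH}. Can harmonic networks do the same, perhaps with a deeper or more ingenious design? We show that they cannot.

Let $B\subset\R^d$, $d\geq3$, be the open unit ball and $S=\partial B$. We write $\|\cdot\|$ for the $L^2$-norm with respect to the uniform probability measure on $S$, so lower bounds in $\|\cdot\|$ also hold in $C^0(\overline B)$. By a \emph{network} we mean a DenseNet: each neuron applies the activation to an affine function of the input and of all earlier neurons, and the output is another such affine function. A network has \emph{size at most $s$} on a given domain if it has at most $s$ neurons, and if its parameters and the inputs and outputs of its neurons are bounded by $2^s$ there. We use three further notions.

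\begin{itemize}
\item A sequence of functions $g_d$ on $2B\subset\R^d$ is \emph{regular} if $g_d$ is a network of size $d^{O(1)}$ with activation $\sigma_4(t)=\max\{t,0\}^4$, and its derivatives of order at most three are bounded by $d^{O(1)}$.

\item For $F:B\to\R$, let $\cost_p(F)$ be the least size of a Boolean circuit which, given $x\in B\cap2^{-p}\Z^d$, returns $F(x)$ up to an error of $2^{-p}$. A sequence $F_d$ is \emph{efficient} if $\cost_p(F_d)\leq(d+p)^{O(1)}$.

\item A \emph{one-way function} is a sequence of maps $f=f_m$ from $\{0,1\}^m$ to binary strings of a fixed length $m^{O(1)}$, computed by circuits of polynomial size, with the following property. For uniformly random $b$, every sequence of circuits of polynomial size finds a preimage of $f(b)$ only with probability $m^{-\omega(1)}$.
\end{itemize}

Efficiency makes no reference to an architecture. Real or complex networks of polynomial size are efficient at any depth and for all the usual activations, such as polynomials, $\exp$, $\tanh$ and powers of the ReLU. Indeed, each neuron amplifies rounding errors by at most $d\,2^{O(s)}$, so it suffices to carry out the forward pass with polynomially many bits. The existence of one-way functions is the basic assumption of cryptography \cite{Gol}.

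\begin{theorem}\label{theorem deep}
Assume that one-way functions exist and let $\alpha\in(0,1)$. There is a regular sequence $g_d$ with $|g_d|\leq1$ and $\|g_d\|\to1$ for which the following holds. Let $F_d\in C^2(B)\cap C^0(\overline B)$ be any efficient sequence with
\[
\sup_B|\Delta F_d|\leq 2^{-d^\alpha},
\]
for example any efficient sequence of harmonic functions.
\begin{enumerate}
\item We have $\|F_d-g_d\|>d^{-\alpha}$ for all large $d$.
\item If an injective one-way function exists, then $g_d$ can be chosen such that every such sequence satisfies $\liminf_{d\to\infty}\|F_d-g_d\|\geq1$.
\end{enumerate}
\end{theorem}

The theorem concerns \emph{all} harmonic functions near the solution, not only the solution itself. In the second case, no harmonic network of polynomial size improves on the zero function by a fixed amount. Some complexity assumption cannot be avoided at present. Poisson integrals of regular data can be evaluated in polynomial space, so an unconditional proof would show that $\mathsf{PSPACE}$ does not have circuits of polynomial size.

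The obstruction disappears if the equation is imposed only to inverse polynomial accuracy. Here and below, $c$ and $C$ denote positive absolute constants.

\begin{theorem}\label{theorem soft}
Let $g$ be a network of size $s$ on $2B$ with activation $\sigma_4$, whose derivatives of order at most three are bounded by $\Lambda\geq1$ in operator norm. Let $u$ be the harmonic extension of $g|_S$. For every $\eps\in(0,1)$ there is a network $F$ with activation $\sigma_4$ and size at most $(ds\Lambda/\eps)^C$ on $\overline B$ such that
\[
\sup_{\overline B}|F-u|\leq\eps\qquad\text{and}\qquad\sup_{\overline B}|\Delta F|\leq\eps.
\]
\end{theorem}

Together, the two theorems give a superpolynomial gap between soft and hard constraints for the same data, domain and activation. The mechanism is as follows. If $h=\sum_\ell h_\ell$ is the expansion of a harmonic function into homogeneous parts, then $h(tx)=\sum_\ell t^\ell h_\ell(x)$. For $0<t<1$ this is an average of the boundary values, which can be estimated by sampling. For $t=i$ it is a unitary transformation of the boundary values, and in high dimension it is essentially the Fourier transform. An exactly harmonic network gives access to $t=i$ through difference quotients, with no increase of the $L^2$-error. It can therefore be used to compute Fourier transforms in many variables, and this suffices to invert one-way functions.

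For shallow networks we need neither a complexity assumption nor a bound on the weights. Let $\HH_{N,k}$ be the set of real or complex valued functions which are harmonic in $B$, continuous on $\overline B$, and of the form
\[
F(x)=\sum_{j=1}^N\sigma_j(W_jx)
\]
near the origin. Here either $W_j\in\R^{k\times d}$ and $\sigma_j$ is smooth, or $W_j\in\C^{k\times d}$ and $\sigma_j$ is holomorphic. This class contains $\M_{\sigma,N}$ for every $\sigma$. The $\sigma_j$ may themselves be deep networks, and the individual terms need not be harmonic. Let $Z^d_\ell$ be the homogeneous harmonic polynomial of degree $\ell$ on $\R^d$ whose restriction to $S$ depends only on $x_1$, normalized by $Z^d_\ell(e_1)=1$.

\begin{theorem}\label{theorem shallow}
Let $N,k\geq2$.
\begin{enumerate}
\item If $\ell\geq1$ and $d\geq30(\ell+k)$, then
\[
1-eN\exp\Big(-\frac{\ell^2}{60(\ell+k)}\Big)\ \leq\ \inf_{F\in\HH_{N,k}}\frac{\|F-Z^d_\ell\|^2}{\|Z^d_\ell\|^2}\ \leq\ \frac1N\exp\Big(\frac{2\ell^2}{\ell+k}\Big).
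\]
\item If $g(x)=\max\{\sqrt d\,x_1,0\}$ and $d$ is sufficiently large in terms of $N$ and $k$, then
\[
c\,\big(\log N\,(k+\log N)\big)^{-3/8}\ \leq\ \inf_{F\in\HH_{N,k}}\|F-g\|\ \leq\ C\,\big(\log N\,(k+\log N)\big)^{-3/8}.
\]
\end{enumerate}
Both upper bounds are attained in $\M_{\sigma,N}$ for a suitable harmonic polynomial $\sigma$, with $a_j=1/N$.
\end{theorem}

Taking $\ell=k=\lfloor d/60\rfloor$, we see that $e^{cd}$ neurons are needed for constant relative accuracy, although the boundary data depend on one coordinate only. For a single ReLU neuron and fixed $k$, accuracy $\eps$ in high dimension takes $\exp(\Theta(\eps^{-4/3}))$ harmonic neurons. A number polynomial in $1/\eps$ suffices exactly when $k\gtrsim\eps^{-8/3}/\log(1/\eps)$.

Exactly harmonic and holomorphic architectures have been used successfully in two and three dimensions \cite{Gho,Cal,Bal,Sha}. Our results concern a different regime, since in fixed dimension harmonic polynomials already have polynomial cost. Monte Carlo constructions of unconstrained networks can be found in \cite{GH,GHJW}, and with small residual for Kolmogorov equations in \cite{DM}. Theorem \ref{theorem soft} is a variant of these and is included for comparison. The Dirichlet problem for unconstrained shallow networks is studied in \cite{VW}. Kawamura, Steinberg and Ziegler \cite{KSZ} relate the evaluation of the solution itself at high precision to $\#\mathsf P$, which says nothing about harmonic functions at a constant distance from it. Barriers to unconditional lower bounds for deep networks are discussed in \cite{VRPS}. We are not aware of an earlier lower bound which applies to all architectures that satisfy a differential equation exactly. The main new ingredient is Proposition \ref{proposition fourier}. Borrowed tools are credited where they are used.

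\section{Proof of Theorem \ref{theorem deep}: Networks of arbitrary depth}\label{section deep}

\subsection{A primer on spherical harmonics and Hermite polynomials}

We refer to \cite{DX,Jan} for the following facts. Let $\Pi_\ell$ be the orthogonal projection of $L^2(S)$ onto the spherical harmonics of degree $\ell$. They form the eigenspace of $-\Delta_S$ with eigenvalue $\ell(\ell+d-2)$, which has dimension at most $d^\ell$. If $h$ is the harmonic extension of $F\in C^0(S)$, then for $x\in S$ and $0\leq t<1$
\begin{equation}\label{eq expansion}
h(tx)=\sum_{\ell=0}^\infty t^\ell\,\Pi_\ell F(x),\qquad|\Pi_\ell F(x)|\leq d^{\ell/2}\|F\|.
\end{equation}

Let $\gamma$ be the standard Gaussian measure on $\R^n$ and $\|\cdot\|_\gamma$ its $L^2$-norm. Every $G\in L^2(\gamma)$ has an orthogonal expansion $G=\sum_\ell G_\ell$, where $G_\ell$ is a combination of Hermite polynomials of total degree $\ell$ and $y\cdot\nabla G_\ell-\Delta G_\ell=\ell G_\ell$. The \emph{Fourier--Wiener transform} \cite{CM} is the unitary operator
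\[
WG=\sum_{\ell=0}^\infty i^\ell G_\ell.
\]
It is the $n$-th tensor power of its one-dimensional version. The generating function of the Hermite polynomials shows that in one variable
\begin{equation}\label{eq wiener}
W\big(e^{i\xi y}\big)=e^{-\xi y-\xi^2},\qquad\xi\in\R.
\end{equation}

We transfer functions from $\R^n$ to the sphere by $JG(x)=G(\sqrt d\,x_1,\dots,\sqrt d\,x_n)$. Let $\varrho$ be the density with respect to $\gamma$ of $\sqrt d\,(x_1,\dots,x_n)$ for uniform $x\in S$. We need a quantitative form of the classical Gaussian limit of high-dimensional spheres, compare \cite{DF}.

\begin{lemma}\label{lemma sphere}
Let $n\geq2$ and $d\geq(n+3)^2$.
\begin{enumerate}
\item We have $1-(n^2+|y|^4)/d\leq\varrho(y)\leq2$ for all $y$. In particular, $\|JG\|\leq\sqrt2\,\|G\|_\gamma$.
\item If $G=G_\ell$, then $\|JG-\Pi_\ell JG\|\leq Cn^2\ell^2d^{-1}\|G\|_\gamma$.
\end{enumerate}
\end{lemma}

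\begin{proof}
{\bf First claim.} With $t=|y|^2/d$, the density is
\[
\varrho(y)=c_{n,d}\,(1-t)_+^{(d-n-2)/2}\,e^{dt/2},\qquad c_{n,d}=\Big(\frac2d\Big)^{n/2}\frac{\Gamma(d/2)}{\Gamma((d-n)/2)}.
\]
The inequalities $\sqrt{z-1/2}\leq\Gamma(z+1/2)/\Gamma(z)\leq\sqrt z$ give $1-n^2/d\leq c_{n,d}\leq1$. Since $\log(1-t)\leq-t-t^2/2$,
\[
\log\varrho\leq\frac{n+2}2\,t-\frac{d-n-2}4\,t^2\leq\frac{(n+2)^2}{4(d-n-2)}\leq\frac14.
\]
The lower bound is trivial unless $|y|^4\leq d$. In that case $t\leq1/2$, so $\log(1-t)\geq-t-t^2$ and $\varrho\geq c_{n,d}\exp(-|y|^4/(2d))$.

{\bf Second claim.} On the sphere, $\Delta_S=\Delta-(x\cdot\nabla)^2-(d-2)\,x\cdot\nabla$. Writing $E=y\cdot\nabla$ and using $\Delta G=EG-\ell G$, we obtain
\[
\big(-\Delta_S-\ell(\ell+d-2)\big)JG=J\big(E^2-2E-\ell(\ell-2)\big)G.
\]
On polynomials of degree at most $\ell$, the operators $E-\Delta$ and $\partial_j^2$ have norm at most $\ell$ in $L^2(\gamma)$. Hence $E$ has norm at most $(n+1)\ell$ there, and the right hand side has norm at most $Cn^2\ell^2\|G\|_\gamma$. All other eigenvalues of $-\Delta_S$ differ from $\ell(\ell+d-2)$ by at least $d-1$, which proves the claim.
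\end{proof}

\subsection{Harmonic networks compute Fourier coefficients}

Let $\delta>0$ be small. We store one bit in a real variable by means of the square wave
\[
\chi(y)=\sign\sin(y/\delta)=(-1)^{\bit(y)},\qquad\bit(y)\in\{0,1\}.
\]
A similar periodic encoding is used for quantum oscillators in \cite{GKP}. The functions $1$ and $\chi$ have the same modulus, but their Fourier--Wiener transforms live on almost disjoint sets.

\begin{lemma}\label{lemma one variable}
For $0<\delta\leq c$ there are an odd polynomial $v$ of degree at most $\delta^{-8}$, disjoint sets $I_0,I_1\subseteq[-\delta^{-5},\delta^{-5}]$ and functions $\psi_0,\psi_1:\R\to\C$ such that
\begin{enumerate}
\item $\|v\|_\gamma=\|\psi_0\|_\gamma=\|\psi_1\|_\gamma=1$,
\item $|\psi_j|\geq\delta$ on $I_j$ and $\psi_j=0$ outside $I_j$, and
\item $\|v-\chi\|_\gamma+\|\psi_0-1\|_\gamma+\|\psi_1-Wv\|_\gamma\leq C\delta$.
\end{enumerate}
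\end{lemma}

\begin{proof}
The image of $\gamma$ in $\R/2\pi\delta\Z$ has density at most $C$ with respect to the uniform distribution. Let $\tilde\chi$ be the function $\delta^{-2}\sin(y/\delta)$ clipped to $[-1,1]$. It differs from $\chi$ on a set of measure at most $C\delta^2$, and $\sum_\ell\ell\,\|\tilde\chi_\ell\|_\gamma^2=\|\tilde\chi'\|_\gamma^2\leq\delta^{-6}$. Truncating its Hermite expansion at degree $\delta^{-8}$ and normalizing, we obtain an odd polynomial $v$ with $\|v-\chi\|_\gamma\leq C\delta$. Set
\[
I_0=\Big\{|y|\leq\frac1{2\delta}\Big\},\qquad I_1=\Big\{\frac1{2\delta}<|y|\leq\delta^{-5},\ |Wv(y)|\geq\delta\Big\},
\]
and let $\psi_0$ and $\psi_1$ be the normalizations of $1_{I_0}$ and $1_{I_1}Wv$. As $\gamma(\R\setminus I_0)\leq4\delta^2$, it remains to show that $Wv$ has norm at most $C\delta$ outside $I_1$.

The Fourier series $\chi=\sum_{j\text{ odd}}\frac2{\pi ij}e^{ijy/\delta}$ converges in $L^2(\gamma)$. By \eqref{eq wiener}, we have $|W\chi|\leq\sum_{j\neq0}e^{-j^2/(2\delta^2)}\leq C\delta$ on $I_0$, so $\|1_{I_0}Wv\|_\gamma\leq C\delta$. The Hermite recursion gives $\|y\,Wv\|_\gamma\leq2\sqrt{\deg v+1}\leq C\delta^{-4}$, so the set $\{|y|>\delta^{-5}\}$ contributes at most $C\delta$. The set $\{|Wv|<\delta\}$ contributes at most $\delta$.
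\end{proof}

From now on we assume that
\begin{equation}\label{eq parameters}
n\geq2,\qquad0<\delta\leq c/n,\qquad d\geq\delta^{-30},\qquad p=\lceil\delta^{-20}\log_2d\rceil
\end{equation}
with a sufficiently small constant $c$. A Boolean function $\phi:\{0,1\}^n\to\{-1,1\}$ has Fourier coefficients
\[
\hat\phi(a)=2^{-n}\sum_b\phi(b)\,(-1)^{a\cdot b},\qquad\sum_{a\in\{0,1\}^n}\hat\phi(a)^2=1.
\]

We associate boundary data to $\phi$ as follows. Let $R\in[1/\delta,2/\delta]$ be a multiple of $\pi\delta$. Let $\zeta:\R\to[0,1]$ vanish outside $[-R,R]$ and within distance $\delta^4$ of $\pi\delta\Z$, and let it equal one at all points of $[-R,R]$ at distance at least $2\delta^4$ from $\pi\delta\Z$. For the transitions we use rescaled copies of the distribution function of a sum of four independent uniform variables, which is a combination of five neurons with activation $\sigma_4$. Define
\begin{equation}\label{eq data}
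G(y)=\phi\big(\bit(y_1),\dots,\bit(y_n)\big),\qquad\widetilde G(y)=G(y)\prod_{j=1}^n\zeta(y_j),\qquad g=J\widetilde G.
\end{equation}
Then $|g|\leq1$, and $\gamma(\zeta\neq1)\leq C\delta^2$ implies $\|g-JG\|\leq C\sqrt n\,\delta$.

Since $G$ is locally constant near the support of the product, the derivatives of $g$ up to order three are bounded by $d^C$. If $\phi$ has a circuit of size $t$, then $g$ is a network of size $(td)^C$ on $2B$. To see this, replace $\bit$ by a spline of the same kind which takes values in $[0,1]$ and agrees with $\bit$ on the support of $\zeta$, and replace each NAND gate by $(z,z')\mapsto1-zz'$. A product requires a bounded number of neurons, because it is a combination of fourth powers of affine functions and $z^4=\sigma_4(z)+\sigma_4(-z)$.

The next statement does not rely on any complexity assumption.

\begin{proposition}\label{proposition fourier}
Assume \eqref{eq parameters} and let $g$ be given by \eqref{eq data}. Let $F\in C^2(B)\cap C^0(\overline B)$ satisfy $|\Delta F|\leq2^{-p}$ in $B$ and $\|F-g\|\leq1$. Then a circuit of size at most $d\cdot\cost_p(F)+d^C$ computes a function $A:\{0,1\}^n\to\R$ with
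\[
\|A-\hat\phi\|_{\ell^2}:=\Big(\sum_a|A(a)-\hat\phi(a)|^2\Big)^{1/2}\leq\|F-g\|+Cn\delta.
\]
\end{proposition}

Note that the sum has $2^n$ terms and is not normalized. Estimating $\hat\phi(a)$ by sampling would require about $2^n$ samples for a comparable error.

\begin{proof}
Set $D=\lfloor\delta^{-9}\rfloor$ and
\[
U=\sum_{\ell=0}^Di^\ell\,\Pi_\ell,\qquad H=U(F|_S).
\]
The operator $U$ is a contraction of $L^2(S)$.

{\bf Step 1.} In this step, we show that $H$ displays the coefficients $\hat\phi(a)$ on disjoint regions of the sphere. For $a\in\{0,1\}^n$ let $\psi_a(y)=\prod_j\psi_{a_j}(y_j)$. This function is supported on the cell $I_a=\prod_jI_{a_j}$, and different cells are disjoint. We compare
\[
G=\sum_a\hat\phi(a)\prod_j\chi(y_j)^{a_j},\qquad V=\sum_a\hat\phi(a)\prod_jv(y_j)^{a_j},\qquad\Psi=\sum_a\hat\phi(a)\,\psi_a.
\]
Each of the orthonormal pairs $(1,\chi)$, $(1,v)$, $(1,Wv)$ and $(\psi_0,\psi_1)$ defines an isometry from $\C^2$ into $L^2(\gamma)$. The functions $G$, $V$, $WV$ and $\Psi$ are the images of the unit vector $\hat\phi$ under the $n$-th tensor powers of these isometries. Any two isometries satisfy $\|T_1^{\otimes n}-T_2^{\otimes n}\|_{op}\leq n\|T_1-T_2\|_{op}$, so Lemma \ref{lemma one variable} yields
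\[
\|G-V\|_\gamma+\|WV-\Psi\|_\gamma\leq Cn\delta.
\]
The polynomial $V$ has degree at most $n\delta^{-8}\leq D$. By Lemma \ref{lemma sphere},
\[
\|UJV-JWV\|\leq2\sum_{\ell\leq D}\|JV_\ell-\Pi_\ell JV_\ell\|\leq Cn^2D^3/d\leq C\delta.
\]
Consequently
\begin{equation}\label{eq step one}
\|H-J\Psi\|\leq\|F-g\|+\|g-JV\|+\|UJV-JWV\|+\|J(WV-\Psi)\|\leq\|F-g\|+Cn\delta.
\end{equation}

{\bf Step 2.} We now show that one value of $H$ per coefficient is enough. Parametrize the sphere by
\[
x(y,\omega)=\Big(y/\sqrt d,\ \sqrt{1-|y|^2/d}\;\omega\Big),\qquad y\in\R^n,\ |y|^2\leq d,\quad\omega\in S^{d-n-1}.
\]
The uniform measure becomes $\varrho(y)\dd\gamma(y)\dd\omega$. On the cells we have $|y|^4\leq n^2\delta^{-20}$, and thus $\varrho\geq1-\delta$.

Draw $\omega$ uniformly. Independently, for $1\leq j\leq n$, draw real numbers $y_{j,0}$ with law $|\psi_0|^2\gamma$ and $y_{j,1}$ with law $|\psi_1|^2\gamma$. Put
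\[
y_a=(y_{1,a_1},\dots,y_{n,a_n}),\qquad x_a=x(y_a,\omega),\qquad A_0(a)=\frac{H(x_a)}{\psi_a(y_a)}.
\]
The point $y_a$ has law $|\psi_a|^2\gamma$, and $\Psi=\hat\phi(a)\psi_a$ on $I_a$. Therefore
\[
\E\sum_a|A_0(a)-\hat\phi(a)|^2=\sum_a\int_{I_a}\int\big|H(x(y,\omega))-\Psi(y)\big|^2\dd\omega\dd\gamma(y)\leq\frac{\|H-J\Psi\|^2}{1-\delta}.
\]
By \eqref{eq step one}, we can fix $\omega$ and the $2n$ numbers $y_{j,0}\in I_0$, $y_{j,1}\in I_1$ such that
\begin{equation}\label{eq step two}
\|A_0-\hat\phi\|_{\ell^2}\leq\|F-g\|+Cn\delta.
\end{equation}

{\bf Step 3.} In this step, we recover $H$ from values of $F$ at real points. This is the only place where the differential equation is used. Let $h$ be the harmonic extension of $F|_S$. Comparison with $\pm2^{-p}(1-|x|^2)/(2d)$ shows that $|F-h|\leq2^{-p}$. Since $\|F\|\leq2$, the expansion \eqref{eq expansion} gives $|h|\leq4$ on the ball of radius $1/(2\sqrt d)$. The interior gradient estimate then gives $|\nabla h|\leq16\,d^{3/2}$ on the ball of radius $1/(4\sqrt d)$.

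Let $\eta=\delta(\delta/2)^n$ and let $\tau$ be the largest power of two with $\tau\,(4D\sqrt d)^{D+1}\leq\eta$. Then $D\tau\leq1/(8\sqrt d)$ and $\log(1/\tau)\leq CD\log d$. By Lagrange interpolation, every polynomial $P$ of degree at most $D$ satisfies
\[
P(i)=\sum_{j=0}^Dc_jP(j\tau),\qquad\text{where}\quad c_j=\prod_{l\neq j}\frac{i-l\tau}{(j-l)\tau}\quad\text{and}\quad\sum_{j=0}^D|c_j|\leq(4/\tau)^D.
\]
For $x\in S$, we apply this to the Taylor polynomial of degree $D$ of $t\mapsto h(tx)$, whose value at $t=i$ is $H(x)$. By \eqref{eq expansion}, the remainder is at most $4(D\tau\sqrt d)^{D+1}$ on $[0,D\tau]$. Hence
\begin{equation}\label{eq extrapolation}
\Big|H(x)-\sum_{j=0}^Dc_j\,h(j\tau x)\Big|\leq\tau\,(4D\sqrt d)^{D+1}\leq\eta.
\end{equation}

Now replace $j\tau x$ by a point of $2^{-p}\Z^d$ at distance at most $2^{1-p}\sqrt d$, and apply the circuit for $F$. The result differs from $h(j\tau x)$ by at most $Cd^22^{-p}$. The sum in \eqref{eq extrapolation} therefore changes by at most
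\[
Cd^2\,2^{-p}\,(4/\tau)^D\leq2^{-p}\,d^{CD^2}\leq\eta,
\]
since $D^2\leq\delta^{-18}$, $\eta\geq d^{-CD}$ and $\delta$ is small.

{\bf Step 4.} It remains to assemble the circuit. It stores $\omega$, the weights $c_j$, the numbers $y_{j,0},y_{j,1}$ and the reciprocals $1/\psi_0(y_{j,0})$, $1/\psi_1(y_{j,1})$, each to $Cp$ bits. On input $a$, it computes $x_a$ and calls the circuit for $F$ at $D+1\leq d$ points to obtain $H(x_a)$ as in Step 3. It then multiplies by $1/\psi_a(y_a)$ and returns the real part $A(a)$.

All numbers involved are bounded by $2^{Cp}$, the only square root is taken of a number in $[1/2,1]$, and $p\leq Cd$. Fixed point arithmetic with $d^C$ gates thus keeps the additional rounding error below $\eta$. Since $|\psi_a(y_a)|\geq\delta^n$, we find
\[
|A(a)-\operatorname{Re}A_0(a)|\leq C\eta\,\delta^{-n}=C\delta\,2^{-n}.
\]
As $\hat\phi$ is real, the claim follows from \eqref{eq step two}.
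\end{proof}

\subsection{From Fourier coefficients to inversion}

We apply Proposition \ref{proposition fourier} to Boolean functions of Maiorana--McFarland type \cite{McF}, whose Fourier transforms encode the inverse of a given map. For the first claim, we make the map partly injective by hashing, as in \cite{IL}. For the second claim, we use the following result \cite{GL}, see also \cite[Section 2.5]{Gol}.

\begin{theorem*}[Goldreich--Levin Theorem]
Let $f$ be a map on $\{0,1\}^m$ with a circuit of size $t$. Assume that a randomized circuit of size $t$ computes $r\cdot b\bmod2$ from $(r,f(b))$ with probability at least $1/2+\theta$ for uniform $r,b\in\{0,1\}^m$. Then a circuit of size $(tm/\theta)^C$ finds a preimage of $f(b)$ with probability at least $c\,\theta$.
\end{theorem*}

\begin{proof}[Proof of Theorem \ref{theorem deep}]
{\bf Setup.} Let $f=f_m$ be a one-way function. In each of the two cases we choose below a map $\tilde f:\{0,1\}^\mu\to\{0,1\}^\nu$ with a circuit of size $m^{O(1)}$. Set $n=\mu+\nu$ and $\phi(w,w')=(-1)^{w'\cdot\tilde f(w)}$. Summing over $w'$ first, we see that
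\[
\hat\phi(r,z)=2^{-\mu}\sum_{w:\,\tilde f(w)=z}(-1)^{r\cdot w}.
\]
Take $\delta=d^{-\alpha/30}$ and $m=\lfloor d^\beta\rfloor$, where $\beta>0$ is so small that $mn\delta\to0$. For large $d$, the conditions \eqref{eq parameters} hold and $p\leq d^\alpha$. The data $g_d$ from \eqref{eq data} are regular, and $\|g_d\|\to1$.

If $F_d$ is as in the theorem and $\|F_d-g_d\|\leq1$, then Proposition \ref{proposition fourier} provides a function $A$ with a circuit of size $m^{O(1)}$ such that
\begin{equation}\label{eq A}
\|A-\hat\phi\|_{\ell^2}\leq\|F_d-g_d\|+o(1/m).
\end{equation}
Call $w$ \emph{isolated} if it is the only preimage of $\tilde f(w)$. Keeping only the terms which belong to isolated points, we obtain
\begin{equation}\label{eq isolated}
2^{-\mu}\sum_{w\text{ isolated}}e(w)\leq\|A-\hat\phi\|_{\ell^2}^2,\qquad e(w):=\E_r\big|2^\mu A(r,\tilde f(w))-(-1)^{r\cdot w}\big|^2.
\end{equation}

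{\bf First claim.} Let $Q$ be the power of two with $m<Q\leq2m$. For $b\in\{0,1\}^m$, a binary $Q\times m$ matrix $M$ and $j\in\{1,\dots,Q\}$, define
\[
\tilde f(b,M,j)=\big(f(b),\,M,\,j,\,(Mb)_{\leq j}\big).
\]
The last entry consists of the first $j$ bits of $Mb\bmod2$, padded with zeros. Let $n_b$ be the number of preimages of $f(b)$ under $f$ and set $j_b=\lceil\log_2n_b\rceil+1$, so that $2n_b\leq2^{j_b}\leq4n_b$. By a union bound, $(b,M,j_b)$ is isolated for at least half of all matrices $M$.

Assume that $\|F_d-g_d\|\leq d^{-\alpha}$ for infinitely many $d$. For these $d$, the right hand side of \eqref{eq A} is $o(1/m)$. Call $w=(b,M,j)$ \emph{good} if $j=j_b$, $w$ is isolated and $e(w)\leq1/5$. By \eqref{eq isolated}, the proportion of good points is at least $1/(2Q)-o(m^{-2})\geq1/(4Q)$ when $d$ is large.

If $w$ is good, then the sign of $A(r,\tilde f(w))$ equals $(-1)^{r\cdot w}$ for at least four fifths of all $r$. For random $r$, the product of the signs at $r$ and $r+e_l$ thus equals $(-1)^{w_l}$ with probability at least $3/5$. Taking majorities over $O(\log\mu)$ trials for each $l$, we recover $w$ from $\tilde f(w)$ with probability at least $1/2$.

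Given $z=f(b')$ for uniform $b'$, we choose $M$, $j$ and a string $z'\in\{0,1\}^j$ uniformly, and apply this procedure to $(z,M,j,z')$. For a fixed good point $w=(b,M,j_b)$, the probability that this tuple equals $\tilde f(w)$ is
\[
\frac{n_b}{2^m}\cdot\frac1{2^{Qm}\,Q}\cdot2^{-j_b}\geq\frac{2^{-\mu}}4.
\]
These events are disjoint because good points are isolated. Hence we find a preimage of $z$ with probability at least $1/(32Q)\geq1/(64m)$. After fixing the random choices, we have circuits of polynomial size which achieve this for infinitely many $m$. This contradicts the choice of $f$.

{\bf Second claim.} Let $f$ be injective and take $\tilde f=f$, so that all points are isolated. Assume that $\|F_d-g_d\|\leq1-\theta$ for some $\theta\in(0,1)$ and infinitely many $d$. By \eqref{eq A}, we then have $\|A-\hat\phi\|_{\ell^2}^2\leq1-\theta$ for infinitely many $d$.

Let $A'$ be the function $2^\mu A$ clipped to $[-1,1]$. Clipping does not increase $e(w)$, so \eqref{eq isolated} implies
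\[
1-2\,\E_{r,w}\big[A'(r,f(w))\,(-1)^{r\cdot w}\big]\leq1-\theta.
\]
A random sign with mean $A'(r,f(w))$ therefore equals $(-1)^{r\cdot w}$ with probability at least $1/2+\theta/4$. By the Goldreich--Levin Theorem, $f$ is not one-way.
\end{proof}

\begin{remark}\label{remark subexponential}
Stronger assumptions give stronger conclusions. Suppose that $f$ is injective and that, for some $\beta_0>0$, circuits of size $2^{m^{\beta_0}}$ invert it only with probability $o(1)$. Then the proof above shows that a boundary error below $1-\theta$ forces $\cost_p(F_d)\geq\exp(d^{\Omega(1)})$ at some precision $p\leq d^\alpha$.

Alternatively, we may take $m=\lceil(\log d)^{2/\beta_0}\rceil$ and $\delta=1/(mn)$, so that $p$ is polylogarithmic in $d$. The second claim then holds for residuals up to $\exp(-(\log d)^K)$, with $K$ depending on $f$. This comes close to the residuals $\exp(-K\log d)$ which Theorem \ref{theorem soft} provides for every $K$.
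\end{remark}

\section{Proof of Theorem \ref{theorem soft}: Approximately harmonic networks}

We sample from Malmheden's representation of the solution as an average over chords \cite{AKS}.

\begin{proof}
{\bf Step 1.} For $x\in B$ and $\theta\in S$, put $a=x\cdot\theta$ and $q=1-|x|^2+a^2$. The line through $x$ in direction $\theta$ meets $S$ at $x_\pm=x+(-a\pm\sqrt q)\theta$. We claim that for uniform $\theta$
\[
u(x)=\E\,V_\theta(x),\qquad V_\theta(x)=\frac12\sum_\pm\Big(1\pm\frac a{\sqrt q}\Big)\,g(x_\pm).
\]
By symmetry, both terms have the same expectation. The point $y=x_+$ has density $(y\cdot\theta)\,|x-y|^{1-d}$ on $S$, and $y\cdot\theta=\sqrt q$. Since $\sqrt q+a=(1-|x|^2)/|x-y|$, multiplying this density by $1+a/\sqrt q$ gives the Poisson kernel. This proves the claim.

Let $r=1-\eps^2/(32\Lambda^2)$. If $x\in S$ and $Y$ is distributed according to harmonic measure at $rx$, then $\E Y=rx$ and $\E|Y-x|^2=2(1-r)$. Hence $|u(rx)-u(x)|\leq\Lambda\sqrt{2(1-r)}=\eps/4$ on $S$. By the maximum principle, the same bound holds on $\overline B$.

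{\bf Step 2.} On $r\overline B$ we have $1-r\leq q\leq1$. The derivatives of $v_\theta(x)=V_\theta(rx)$ of order at most three are therefore bounded by $M=(2\Lambda/\eps)^C$ on $\overline B$. In particular, $v_\theta$ and $\Delta v_\theta$ are bounded by $dM$ and Lipschitz with constant $dM$. Their expectations are $u(rx)$ and $0$.

We apply Hoeffding's inequality at each point of a net in $\overline B$ with mesh $\eps/(16dM)$ and at most $(CdM/\eps)^d$ points. This gives directions $\theta_1,\dots,\theta_K$ with $K\leq(dM/\eps)^C$ such that $F_0=\frac1K\sum_jv_{\theta_j}$ satisfies
\[
|F_0(x)-u(rx)|\leq\eps/4,\qquad|\Delta F_0(x)|\leq\eps/4\qquad\text{for all }x\in\overline B.
\]

{\bf Step 3.} Replace $q^{1/2}$ and $q^{-1/2}$ by their Taylor polynomials of degree $T$ at $q=1$, and call the resulting function $F$. The Taylor coefficients are bounded by one, so the error in $C^2([1-r,1])$ is at most $\sum_{j>T}j^2r^{j-2}$. Once this is below one, the arguments of $g$ stay in $2B$. Since $g$ has three bounded derivatives, the error in $F_0$ and $\Delta F_0$ is larger by a factor of at most $(d\Lambda/\eps)^C$. A polynomial value of $T$ thus ensures $|F-F_0|\leq\eps/2$ and $|\Delta F-\Delta F_0|\leq\eps/2$.

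The function $F$ is built from affine maps, $2K$ copies of $g$, and $O(K(d+T))$ products of polynomially bounded quantities. It is therefore a network of the required size.
\end{proof}

\section{Proof of Theorem \ref{theorem shallow}: Harmonic shallow networks}

We identify a homogeneous polynomial $P$ of degree $\ell$ with its symmetric coefficient tensor $T$, and write $|P|$ for the Euclidean norm of $T$. Then $\langle P,x_1^\ell\rangle=P(e_1)$. The polynomial is harmonic if and only if $T$ is traceless, that is, orthogonal to all multiples of $|x|^2$. On harmonic polynomials of degree $\ell$, the norms $|P|$ and $\|P\|$ are proportional, since both are invariant under an irreducible action of $O(d)$.

The restriction of $Z^k_\ell$ to the unit sphere of $\R^k$ is a normalized Gegenbauer polynomial in $x_1$, or a Chebyshev polynomial if $k=2$. Its leading coefficient is
\[
\kappa(\ell,k)=\prod_{j=1}^{\ell-1}\frac{k-2+2j}{k-2+j},
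\]
see \cite{DX}. Thus $Z^k_\ell-\kappa(\ell,k)\,x_1^\ell$ is a multiple of $|x|^2$. For harmonic $P$ on $\R^k$ it follows that
\begin{equation}\label{eq zonal}
\langle P,Z^k_\ell\rangle=\kappa(\ell,k)\,P(e_1),\qquad|Z^k_\ell|^2=\kappa(\ell,k).
\end{equation}
From $\log\kappa(\ell,k)\leq\sum_{j=1}^{\ell-1}j/(k-2+j)$ we obtain
\begin{equation}\label{eq kappa}
1\leq\kappa(\ell,k)\leq\exp\Big(\frac{2\ell^2}{\ell+k}\Big),\qquad\kappa(\ell,d)\leq\exp\Big(\frac{\ell^2}{2d}\Big)\quad\text{if }\ell\leq d.
\end{equation}

The lower bound uses the fact that sums of polynomials in few linear forms have partial derivative matrices of low rank, as in \cite{NW}. The Laplace equation enters by fixing the trace of one such matrix.

\begin{proof}
{\bf Step 1.} In this step, we prove the lower bound in the first claim. Let $F\in\HH_{N,k}$, and let $P$ be the homogeneous part of degree $\ell$ of its Taylor series at the origin, so that $P=\Pi_\ell F$ on $S$. We may assume that $P\neq0$. Its tensor $T$ is traceless and lies in $\sum_{j=1}^N\mathrm{Sym}^\ell(E_j)$, where the row space $E_j$ of $W_j$ has dimension at most $k$.

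For $0\leq2m\leq\ell$, consider the matrix
\[
M_{I,I'}=T_{1,\dots,1,I,I'},\qquad I,I'\in\{2,\dots,d\}^m,
\]
where the index $1$ is repeated $\ell-2m$ times. It has three properties.
\begin{itemize}
\item The columns contributed by the $j$-th neuron lie in the $m$-th symmetric power of a projection of $E_j$. Hence $\rank M\leq N\binom{k+m-1}m$.
\item Applying $\sum_{l\geq2}T_{l,l,\dots}=-T_{1,1,\dots}$ a total of $m$ times gives $\tr M=(-1)^mP(e_1)$.
\item Summing the squared entries of $T$ with exactly $2m$ indices different from $1$ gives $\binom\ell{2m}|M|^2\leq|P|^2$, where $|M|$ is the Frobenius norm.
\end{itemize}
Since $|\tr M|^2\leq\rank M\cdot|M|^2$, we conclude that
\[
\frac{|P(e_1)|^2}{|P|^2}\leq N\binom{k+m-1}m\binom\ell{2m}^{-1}\leq N\Big(\frac{4e\,m(k+m)}{\ell^2}\Big)^m.
\]
For $m=\lfloor\ell^2/(30(\ell+k))\rfloor$ the right hand side is at most $Ne^{-m}$, because $4e^2<30$. By \eqref{eq zonal} and \eqref{eq kappa},
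\[
\frac{|\langle P,Z^d_\ell\rangle|^2}{|P|^2\,|Z^d_\ell|^2}\leq N\exp\Big(\frac{\ell^2}{2d}-m\Big)\leq eN\exp\Big(-\frac{\ell^2}{60(\ell+k)}\Big).
\]
Hence every multiple $Z$ of $Z^d_\ell$ satisfies
\begin{equation}\label{eq one degree}
\|\Pi_\ell F-Z\|^2\geq\Big(1-eN\exp\Big(-\frac{\ell^2}{60(\ell+k)}\Big)\Big)\|Z\|^2,
\end{equation}
which implies the lower bound.

{\bf Step 2.} For the upper bounds we use Maurey's sampling argument, as in \cite{Bar}. Let $P_1,\dots,P_N$ consist of the first $k$ rows of independent uniformly distributed orthogonal matrices which fix $e_1$. The polynomial $Z^k_\ell(P_jx)$ is harmonic on $\R^d$, has squared tensor norm $\kappa(\ell,k)$, and equals one at $e_1$. Its expectation is invariant under the stabilizer of $e_1$, and therefore equals $Z^d_\ell$.

If $g=\sum_\ell g_\ell Z^d_\ell$ on $S$ with $g_\ell\in\R$, set $\sigma=\sum_{\ell\leq\ell_1}g_\ell Z^k_\ell$ and $F(x)=\frac1N\sum_j\sigma(P_jx)$. Then $F\in\M_{\sigma,N}$. By independence and since $\kappa(\ell,d)\geq1$,
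\begin{equation}\label{eq sampling}
\E\|F-g\|^2\leq\frac1N\sum_{\ell\leq\ell_1}\big(\kappa(\ell,k)-1\big)\|\Pi_\ell g\|^2+\sum_{\ell>\ell_1}\|\Pi_\ell g\|^2.
\end{equation}
For $g=Z^d_\ell$ and $\ell_1=\ell$, this completes the proof of the first claim.

{\bf Step 3.} Let $G(y)=\max\{y_1,0\}$ on $\R^2$, so that $g=JG$, and write $w_\ell=\|G_\ell\|_\gamma^2$. Two integrations by parts show that $w_\ell=0$ for odd $\ell\geq3$, while
\[
w_\ell=\frac{((\ell-3)!!)^2}{2\pi\,\ell!}\asymp\ell^{-5/2}\qquad\text{for even }\ell\geq2.
\]
As $d\to\infty$, the density $\varrho$ tends to one pointwise and boundedly. Using Lemma \ref{lemma sphere} and approximating $G$ by polynomials, we find $\|g\|\to\|G\|_\gamma$ and $\|\Pi_\ell g\|^2\to w_\ell$ for each $\ell$. Set $L=\log N$ and $t=\sqrt{L(k+L)}\geq1$.

If $\ell\geq C_0t$ with $C_0\geq1$, then $\ell^2/(\ell+k)\geq\min\{\ell/2,\ell^2/(2k)\}\geq C_0L/2$. For a large absolute constant $C_0$, the bracket in \eqref{eq one degree} is thus at least $1/2$. Each $\Pi_\ell g$ is a multiple of $Z^d_\ell$, so summing over $\ell$ gives
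\[
\liminf_{d\to\infty}\inf_{F\in\HH_{N,k}}\|F-g\|^2\geq\frac12\sum_{\ell\geq C_0t}w_\ell\geq c\,t^{-3/2}.
\]

If $\ell\leq t/8$, then $2\ell^2/(\ell+k)\leq L/2$, as one sees by distinguishing the cases $k\geq L$ and $k<L$. By \eqref{eq kappa} and $e^z-1\leq ze^z$, we get $\kappa(\ell,k)-1\leq2\sqrt N\,\ell^2/k$. With $\ell_1=\lfloor t/8\rfloor$, the limit of the right hand side of \eqref{eq sampling} is therefore at most
\[
\frac{C\,t^{1/2}}{k\sqrt N}+C\,t^{-3/2}\leq C\,t^{-3/2},
\]
because $t^2/k\leq L(1+L)\leq C\sqrt N$. Taking square roots proves the second claim.
\end{proof}

\begin{remark}
The obstruction in the first claim can be removed by depth. The function $Z^d_\ell$ is a polynomial in $x_1$ and $|x|^2$, so it is represented exactly by a deep network with $O(d+\ell)$ neurons and activation $z^2$. By Theorem \ref{theorem deep}, there is no such remedy for general regular data.
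\end{remark}

\section{Conclusion and Further Directions}

Harmonic networks are dense among harmonic functions on the ball, but in high dimension they can be far less economical than networks which satisfy the equation only approximately. For shallow networks we determined the loss up to constants in the exponent. For arbitrary architectures we showed that avoiding a superpolynomial loss is at least as hard as inverting one-way functions. The same holds for the heat equation, see Appendix \ref{appendix heat}. Several questions remain.

\begin{enumerate}
\item The data in Theorem \ref{theorem deep} are constructed for the purpose. It would be useful to describe natural classes of data for which deep harmonic networks of polynomial size exist.

\item Even under the stronger assumption of Remark \ref{remark subexponential}, we do not know the exact cost of a given residual at constant boundary error.

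\item We do not know whether holomorphy is similarly expensive on the ball or the polydisc in $\C^d$. On general compact sets it is. If $f$ is an injective one-way function, consider
\[
K=\big\{(f(b),\zeta b,\zeta):b\in\{0,1\}^m,\ |\zeta|=1\big\}.
\]
The map $(w,z,\zeta)\mapsto\overline\zeta z$ is a small non-holomorphic network. On $K$ it equals $b$, and thus agrees with a polynomial in $w$. An entire map which is $1/3$-close to it on $K$ is $1/3$-close to $b$ at $(f(b),0,0)$ by the mean value property, so evaluating it inverts $f$.
\end{enumerate}

\appendix

\section{The heat equation}\label{appendix heat}

The model problem for high-dimensional Kolmogorov equations is $\partial_tF+\frac12\Delta F=0$ on $[0,1)\times\R^d$ with terminal data $\Phi\in L^2(\gamma)$. Its solution is
\begin{equation}\label{eq heat}
F(t,y)=\int\Phi\big(y+\sqrt{1-t}\,z\big)\dd\gamma(z).
\end{equation}
Sampling this integral yields small unconstrained networks \cite{GHJW,DM}. We define efficiency as before, using the points $(t,y)$ of the unit ball with $t\geq0$.

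\begin{corollary}
Assume that one-way functions exist and let $\alpha\in(0,1)$. There are networks $G_d:\R^d\to[-1,1]$ with activation $\sigma_4$, polynomially many neurons, polynomially bounded derivatives up to order three and $\|G_d\|_\gamma\to1$, with the following property. The terminal data $\Phi_d$ of every efficient sequence of solutions \eqref{eq heat} satisfy $\|\Phi_d-G_d\|_\gamma>d^{-\alpha}$ for large $d$. If an injective one-way function exists, $G_d$ can be chosen such that $\liminf_{d\to\infty}\|\Phi_d-G_d\|_\gamma\geq1$.
\end{corollary}

\begin{proof}
Take $n=d$ and $\delta=d^{-2}$. Let $\phi$ be as in the proof of Theorem \ref{theorem deep}, with $m=\lfloor d^\beta\rfloor$ and $\beta<\alpha$ so small that $\phi$ has at most $d$ variables. Add dummy variables up to $d$, and let $G_d=\widetilde G$ as in \eqref{eq data}. It suffices to prove the analogue of Proposition \ref{proposition fourier} with some $p=d^{O(1)}$, assuming $\|\Phi\|_\gamma\leq2$.

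Put $H=\sum_{\ell\leq D}i^\ell\Phi_\ell$. Steps 1 and 2 apply directly in $L^2(\gamma)$, without $J$, $\varrho$ and $\omega$. In Step 3, we replace \eqref{eq expansion} by Mehler's formula
\[
F(t^2,ty)=\sum_{\ell=0}^\infty t^\ell\,\Phi_\ell(y),\qquad|\Phi_\ell(y)|\leq\Big(\sqrt d\,\big(1+\max_j|y_j|\big)\Big)^\ell\,\|\Phi\|_\gamma.
\]
The estimate holds because the normalized Hermite polynomial of degree $l$ in one variable is bounded by $(1+|y|)^l$, and there are at most $d^\ell$ products of total degree $\ell$.

The same estimate, applied to the derivatives of $H$, shows that $|\nabla H|\leq d^{CD}$ within distance one of the cells. We may therefore round $y_a$ to polynomially many bits while changing $H(y_a)$ by at most $\eta$. The bound \eqref{eq extrapolation} then holds with $\sqrt d\,(2+\delta^{-5})$ in place of $\sqrt d$, and it involves only the values of $F$ at the dyadic points $(j^2\tau^2,j\tau y_a)$. Step 4 and the inversion of $f$ are unchanged.
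\end{proof}

\end{document}
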